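# Exact Discrete Quadratic Optimization Near Low Rank: A Sharp Perturbation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a Hermitian form over the $K$-th roots of unity when the objective matrix $Q$ is a perturbation of a positive semidefinite matrix $Q^\star$ of fixed rank $r$. Exact polynomial-time algorithms are known for $Q=Q^\star$, but the known guarantees for perturbed objectives are approximate. We show that exact solvability survives adversarial perturbations almost as large as the matrix itself. Suppose that $|Q_{ij}-Q^\star_{ij}|\le\eta\sqrt{Q^\star_{ii}Q^\star_{jj}}$ for some $\eta<1$. Then every maximizer lies in a candidate set of size $(nK\kappa)^{C(r,\eta)}$, where $\kappa$ is the ratio of the largest to the smallest diagonal entry of $Q^\star$. This set can be built deterministically within the same time bound, without knowing $Q^\star$. The threshold is sharp: at $\eta=1$ the problem is NP-hard for $r=2$ and $\kappa=1$. The dependence on $\kappa$ has a second threshold, of order $1/r$. It can be made logarithmic when $\eta\le 1/(200r)$, and it cannot when $\eta>1/r$, unless $\mathrm P=\mathrm{NP}$. The algorithm also remains exact and polynomial under Gaussian noise whose entries are comparable to the diagonal of $Q^\star$.

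## 1 Introduction

Given a Hermitian matrix $Q\in\mathbb C^{n\times n}$ and an integer $K\ge2$, consider the problem

$$
\max_{z\in\mathcal A_K^n} z^\dagger Qz,\qquad \mathcal A_K=\{1,\omega,\dots,\omega^{K-1}\},\quad \omega=e^{2\pi \mathrm i/K}. \tag{1}
$$

It includes Max-Cut, Max-3-Cut and discrete phase synchronization, and it is NP-hard. It becomes polynomial when $Q$ is positive semidefinite (PSD) of fixed rank $r$, because a hyperplane arrangement in $\mathbb R^{2r}$ then supplies $O(n^{2r-1})$ candidates that include a maximizer [AFLS01, KK14, SLS+26].

Stevens, Liao, Su, Hadjidimoulas, Li and Kyrillidis [SLS+26] also consider objectives $Q=Q^\star+H$, where $Q^\star$ has low rank and $H$ is noise. They solve a spectral truncation and bound the resulting error. We ask whether one has to settle for an approximation at all:

> *How far can $Q$ move from a fixed-rank PSD matrix before (1) stops being exactly solvable in polynomial time?*

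Two examples suggest that the answer should be "not far". Let $J$ denote an all-ones matrix, take $K=2$, and let $Q^\star=\operatorname{diag}(J_a,J_b)$, which has rank two.

First, fix $\eta>0$, let $b<\eta a$, and put $\eta\mathbf 1\sigma^\top$ in the off-diagonal block, where $\sigma\in\{\pm1\}^b$. The maximizers become $\pm(\mathbf 1,\sigma)$. Small perturbations can therefore select any of $2^{\Omega(n)}$ assignments, and no short candidate list built from $Q^\star$ can work.

Second, consider

$$
Q=\begin{pmatrix}\delta J& G\\ G^\top&\delta J\end{pmatrix},\qquad |G_{ij}|\le 1-\delta . \tag{2}
$$

Here $G$ is an arbitrary real matrix, and for $\delta=0$ the problem is NP-hard.

In this work, we show that (2) is exactly solvable in polynomial time for every fixed $\delta>0$, and that the same phenomenon occurs at every fixed rank and for every alphabet. The low-rank part plays a different role from the one it has in arrangement algorithms. It forces any large set of coordinates to contain many that reinforce one another. At a maximizer, few coordinates can then be close to a decision boundary, since otherwise moving them together would increase the objective. We use this to halve the distance to an unknown maximizer with a constant number of guesses. Logarithmically many halvings give a polynomial candidate set.

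### 1.1 Contributions

Call $Q$ *$\eta$-close to rank $r$* if some PSD matrix $Q^\star$ of rank at most $r$, with positive diagonal, satisfies

$$
|Q_{ij}-Q^\star_{ij}|\le\eta\sqrt{Q^\star_{ii}Q^\star_{jj}}\qquad\text{for all } i,j.
$$

Write $\gamma=\min_iQ^\star_{ii}$ and $\kappa=\max_iQ^\star_{ii}/\gamma$.

1. *An exact algorithm for every $\eta<1$.* We solve (1) deterministically in time $(nK\kappa)^{C(r,\eta)}$ (Theorem 1). The matrix $Q$ may be indefinite and of full rank, and the perturbation may have larger spectral norm than $Q^\star$. No eigengap, general position or uniqueness of the optimum is assumed.
2. *Arbitrary diagonals.* For $\eta\le1/(200r)$ the running time is polynomial in $n$, $K$ and $\log\kappa$ (Theorem 2).
3. *Gaussian and spectral perturbations.* For fixed $K$, the running time stays polynomial under Gaussian noise with entries of size $O(\gamma)$, and under arbitrary noise of spectral norm $O(\gamma\log n)$ (Corollary 2).
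4. *Matching hardness.* The problem is NP-hard at $\eta=1$, and for $\eta>1/r$ when $\kappa$ is unrestricted. For fixed $\eta\in(0,1)$ our exponent is $2^{O(r)}$, and an exponent $2^{o(r)}$ would put NP in time $2^{n^{o(1)}}$ (Theorem 3).

These results locate the boundary of polynomial time. The exponents are large, and we make no claim of practical speed. The second threshold is determined only up to a constant factor.

### 1.2 Related Works

Exact algorithms for fixed-rank PSD objectives are given in [AFLS01, FFL05] for binary variables and in [KK14, SLS+26] for roots of unity. Extensions to some indefinite objectives still require exactly low rank [ÇKM06, HČR21]. Even without noise, the problem is W[1]-hard in the rank [DJ26, DFG+26].

The closest results on perturbed objectives are those of [SLS+26] and of Soltanalian and Mousavi [SM26]. The former measure the error on the signal $Q^\star$. The latter measure it on the observed matrix $Q$, as we do, and obtain additive error at most $2n\|H\|_2$. They also prove a quadratic margin inequality in the $r$-dimensional image of an exactly low-rank problem. Our Lemma 1 is a margin inequality in the $n$-dimensional assignment space, and it survives perturbation. Other exact guarantees for noisy instances assume a stable optimum [BDLS13] or a planted feasible signal [BBS17]. For sampling from approximately low-rank Ising models at positive temperature, see [KLR22].

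Our proof builds on two existing ideas. That stability under collective moves depletes small local fields is the *pseudogap* argument of statistical physics [ES75, PP79]. Guessing a bounded amount of information about a dense matrix underlies the approximation schemes of [AKK99, FK99] and subspace enumeration [Kol11, ABS15]. Karpinski and Schudy [KS09] apply such guessing recursively to undecided variables to obtain approximation schemes. What we add is a worst-case pseudogap for all $\eta<1$, and a proof that it keeps the branching bounded at every scale, down to the exact optimum.

## 2 Preliminaries

### 2.1 Notation

An *assignment* is an element of $\mathcal A_K^n$. For complex scalars or vectors, $\langle a,b\rangle=\operatorname{Re}(a^\dagger b)$. The norm $\|\cdot\|_2$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. We write $R_{SS}$ for a principal submatrix, and $u_S$ for the restriction of $u$ to $S$, padded with zeros when needed. The minimum distance in the alphabet is $s=2\sin(\pi/K)\in[4/K,2]$.

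Running times count real arithmetic operations, square roots and comparisons. Appendix B.3 discusses the bit model.

### 2.2 Assumptions

Fix $r\ge1$ and $\eta\in[0,1)$, and set

$$
c=\frac{(1-\eta)^{2r+3}}{512\,r^3},\qquad \rho=\frac{c^3}{10^5}.
$$

To treat all noise models together, we allow a second perturbation $R$. For the entrywise results, take $R=0$ and $k=1$.

**Assumption 1 (Entrywise perturbation).** We have $Q=VV^\dagger+E+R$, where $V\in\mathbb C^{n\times r}$ has row norms $\nu_i>0$, the matrices $E$ and $R$ are Hermitian, and $|E_{ij}|\le\eta\nu_i\nu_j$ for all $i,j$. We write $Q^\star=VV^\dagger$.

**Assumption 2 (Residual).** The matrix $R$ has zero diagonal. For a given integer $k\ge1$, it satisfies $\|R_{SS}\|_2\le\rho s\gamma\max\{|S|,k\}$ for all $S\subseteq[n]$.

The algorithm does not know $\nu_i$, so it uses the weights $w_i=\sqrt{Q_{ii}/(1-\eta)}$. They satisfy

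$$
(1-\eta)w_i\le\nu_i\le w_i. \tag{3}
$$

Rescale $Q$ so that $\min_iw_i=1$. Then $\gamma\le1$ and $\max_iw_i\le\sqrt\kappa/(1-\eta)$. Define

$$
\|u\|_w=\sum_iw_i|u_i|,\qquad w(S)=\sum_{i\in S}w_i,\qquad m_0=sk,\qquad B=Q^\star+E.
$$

The assumptions give

$$
|B_{ij}|\le2w_iw_j,\qquad \|R_{SS}\|_2\le\rho\max\{s|S|,m_0\}. \tag{4}
$$

Every difference $u$ of two assignments satisfies

$$
s\,|\operatorname{supp}u|\le\|u\|_w,\qquad \|u\|_2^2\le2\|u\|_w. \tag{5}
$$

### 2.3 Warm-Up: Two Blocks

Let $z$ maximize (2) over $\{\pm1\}^n$, and let $g_i=z_i(Qz)_i$. Flipping a set $T$ cannot increase the objective, so $\sum_{i\in T}g_i\ge z_T^\top Qz_T$. If $T$ lies in one block and $z$ is constant on it, the right side equals $\delta|T|^2$. There are four choices of block and sign. Hence at most $4t/\delta$ coordinates have $g_i\le t$.

Suppose we hold an assignment $y$ that differs from $z$ in at most $m$ places. Then $Qy$ and $Qz$ differ by at most $2m$ in each entry. This determines $z_i$ wherever $|(Qy)_i|>2m$, and leaves at most $16m/\delta$ coordinates undecided. On those coordinates $Q$ has Frobenius norm $O(m)$, so only $O(\varepsilon^{-2})$ of its singular values exceed $\varepsilon m$. The next section shows that guessing $z$ coarsely in these directions halves the distance.

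## 3 Exact Algorithm for Perturbed Objectives

Throughout, $z$ denotes an arbitrary fixed maximizer of (1), and Assumptions 1 and 2 hold.

**The gap at a maximizer.** The counting bound of the warm-up has the following general form.

**Lemma 1 (Gap).** *Every assignment $y$ with $\|y-z\|_w\ge m_0$ satisfies*

$$
\langle z-y,\,Qz\rangle\ge c\,\|z-y\|_w^2 .
$$

*If $R=0$ and $\eta\le1/(200r)$, this holds for every assignment $y$ with $c$ replaced by $c_0=1/(30r)$.*

*Proof sketch.* Each change from $z_i$ to $y_i$ moves $V^\dagger z$ by a vector in $\mathbb R^{2r}$. A constant fraction of these vectors, by weight, point into one narrow spherical cap. If we make only those changes, the quadratic gain from $Q^\star$ exceeds anything that $E$ can subtract. By optimality, the linear loss must cover the difference. The full proof is in Appendix A.1. ∎

**Plausible letters.** For an assignment $y$ and a radius $m>0$, define

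$$
P_i(y,m)=\bigl\{a\in\mathcal A_K:\ \langle a'-a,(Qy)_i\rangle\le3mw_i|a'-a|\ \text{ for all }a'\in\mathcal A_K\bigr\}.
$$

This set contains the root nearest in phase to $(Qy)_i$, so it is nonempty.

**Lemma 2 (Localization).** *Let $m\ge m_0$ and $\|y-z\|_w\le m$. Put*

$$
X=\{i:|(R(z-y))_i|>mw_i\},
$$

$$
d_i=\max\bigl\{|z_i-a|:\ a\in\mathcal A_K,\ \langle z_i-a,(Qz)_i\rangle\le6mw_i|z_i-a|\bigr\}.
$$

*Then:*

1. *$w(X)\le8\rho^2\|y-z\|_w$.*
2. *For $i\notin X$, the set $P_i(y,m)$ contains $z_i$, and all its elements are within $d_i$ of $z_i$.*
3. *$\sum_iw_id_i\le6m/c$.*

The proof is in Appendix A.2. Note that $X$ is empty when $R=0$, and that $d_i$ does not depend on $y$.

**Halving the distance.** Algorithm 1 guesses the action of $Q$ on the undecided coordinates and then rounds.

> **Algorithm 1: Refine$(y,m)$**
>
> 1. Let $P_i=P_i(y,m)$, $\delta_i=\operatorname{diam}P_i$, $U=\{i:\delta_i>0\}$ and $M=13m/c$. If $\sum_iw_i\delta_i>M$, return the empty list.
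> 2. Choose any $y^\circ\in\prod_iP_i$. Set $\Lambda=\operatorname{diag}(\sqrt{\delta_i/w_i})_{i\in U}$ and $A=\Lambda Q_{UU}\Lambda$.
> 3. Compute an orthogonal projector $\Pi$ of rank at most $\lceil\rho^{-2}\rceil$ with $\|(I-\Pi)A\|_2\le5\rho M$.
> 4. Let $\mathcal N$ be a grid forming a $\rho M^{3/2}$-net of the ball of radius $3M^{3/2}$ in the range of $\Pi$.
> 5. For each $h\in\mathcal N$, set $q=(Qy^\circ)_U+\Lambda^{-1}h$. For $i\in U$, let $y^h_i$ maximize $\langle a,q_i\rangle$ over $a\in P_i$. For $i\notin U$, let $y^h_i=y^\circ_i$.
> 6. Return $\{y^h:h\in\mathcal N\}$.

**Lemma 3 (Refinement).** *Algorithm 1 returns at most $N_0=(1/\rho)^{O(\rho^{-2})}$ assignments, in time $N_0\operatorname{poly}(n,K)$. If $m\ge4m_0$ and $\|y-z\|_w\le m$, then one of them is within $m/2$ of $z$ in the norm $\|\cdot\|_w$.*

*Proof sketch.* By Lemma 2, the undecided coordinates have total weight $O(m/c)$, so $A$ has boundedly many large singular values. For the right guess $h$, rounding loses only $O(\rho M^2)$ in the linear form $\langle\cdot,Qz\rangle$, outside the small set $X$. Lemma 1 converts this small loss into a small distance. The full proof is in Appendix B.1. ∎

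> **Algorithm 2: Exact solver of (1)**
>
> **Input:** $Q$, $K$, $r$, $\eta$, $k$.
>
> 1. Set $m\leftarrow2w([n])$ and $\mathcal L\leftarrow\{\mathbf 1\}$.
> 2. While $m\ge4m_0$, set $\mathcal L\leftarrow\bigcup_{y\in\mathcal L}\text{Refine}(y,m)$ and $m\leftarrow m/2$.
> 3. For each $y\in\mathcal L$, start with $F=\emptyset$ and perform $\lceil\log_28k\rceil$ rounds of the following.
>    - Compute all $P_i=P_i(y,4m_0)$, and add to $F$ every $i$ with $|P_i|\ge2$. Abandon the branch if $|F|>25k/c$.
>    - Branch over all $K$ values of each coordinate newly added to $F$.
>    - Set $y_i$ to its guessed value for $i\in F$, and to the sole element of $P_i$ for $i\notin F$.
> 4. Return the best of the resulting candidates.

**Theorem 1 (Exactness).** *For $r\ge1$ and $\eta\in[0,1)$ there is a constant $C=\bigl(2r(1-\eta)^{-r}\bigr)^{O(1)}$ with the following property. Under Assumptions 1 and 2, Algorithm 2 runs in time*

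$$
(nK\kappa)^C\,K^{Ck},
$$

*and its candidates include every maximizer of (1). In particular, if $Q$ is $\eta$-close to rank $r$, then (1) is solved exactly in time $(nK\kappa)^{2C}$.*

*Proof sketch.* Step 2 has logarithmically many rounds, and each multiplies the list size by at most $N_0$. Step 3 removes the remaining error while guessing only $O(k/c)$ coordinates in total. The full proof is in Appendix B.2. ∎

The case $r=1$ already covers synchronization with adversarial phase errors of any size below a right angle.

**Corollary 1.** *Fix $\varphi\in[0,\pi/2)$. Let $Q_{ij}=e^{\mathrm i(\theta_i-\theta_j+\varepsilon_{ij})}$, with arbitrary real $\theta_i$ and arbitrary errors $\varepsilon_{ij}=-\varepsilon_{ji}\in[-\varphi,\varphi]$. Then (1) is exactly solvable in time polynomial in $n$ and $K$.*

*Proof.* We have $|e^{\mathrm i\varepsilon_{ij}}\cos\varphi-1|^2\le1-\cos^2\varphi$. So $Q\cos\varphi$ is $(\sin\varphi)$-close to rank one, with $\kappa=1$. ∎

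## 4 Further Guarantees

### 4.1 Arbitrary Diagonals

When $\kappa$ is exponentially large, Algorithm 2 branches at too many scales. For small $\eta$ we can prune the list at each scale. In this subsection, $R=0$, $k=1$ and $\eta\le1/(200r)$.

For an assignment $y$, let $\hat y_i$ maximize $\langle a,(Qy)_i\rangle$ over $a\in\mathcal A_K$. For $t\ge0$, put

$$
\Phi_y(t)=\sum_iw_i\max\bigl\{|\hat y_i-a|:\ a\in\mathcal A_K,\ \langle\hat y_i-a,(Qy)_i\rangle\le tw_i|\hat y_i-a|\bigr\}.
$$

Call $y$ *$m$-admissible* if

$$
\|\hat y-y\|_w\le3m/c_0\qquad\text{and}\qquad\Phi_y(t)\le(t+6m)/c_0\quad\text{for all }t\ge0.
$$

Since $\Phi_y$ is a step function with at most $nK$ jumps, admissibility can be tested in polynomial time.

**Lemma 4 (Pruning).** *Every assignment within $m$ of $z$ is $m$-admissible. A family of $m$-admissible assignments with pairwise distances at least $24m/c_0$ has at most $(nK^2+1)^{(801r)^{2r}}$ members. Distances are measured in $\|\cdot\|_w$.*

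*Proof sketch.* Group the decision boundaries by their normal vectors in $\mathbb R^{2r}$. Between two distant admissible assignments, the signed distances to all boundaries of some group move in the same direction, and at least one changes sign. So the numbers of positive signs in the groups identify the member of the family. The full proof is in Appendix C.1. ∎

**Theorem 2 (Exactness for arbitrary diagonals).** *If $Q$ is $\eta$-close to rank $r$ with $\eta\le1/(200r)$, then all maximizers of (1) can be found in time $(nK)^{(2r)^{O(r)}}\log(2\kappa)$.*

*Proof.* Replace each round of Step 2 of Algorithm 2 as follows. Discard the members of $\mathcal L$ that are not $m$-admissible. Among the rest, keep a maximal subfamily with pairwise distances at least $24m/c_0$. If $\mathcal L$ had a member within $m$ of $z$, then by Lemma 4 the subfamily has one within $25m/c_0$.

Let $j=\lceil\log_2(50/c_0)\rceil$. Refine the whole list $j$ times, with radii $2^{j-1}m,\dots,2m,m$. By Lemma 3, some member is now within $m/2$ of $z$. The list has size at most $N_0^j(nK^2+1)^{(801r)^{2r}}$ after every round, and $N_0^j=2^{\operatorname{poly}(r)}$ in this range of $\eta$. There are $O(\log(nK\kappa))$ rounds. Steps 3 and 4 are unchanged. ∎

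### 4.2 Gaussian and Spectral Perturbations

We now turn to the model $Q=Q^\star+H$ of [SLS+26]. Since $H$ need not be Hermitian, the objective is $\operatorname{Re}z^\dagger Qz$. The noise may obscure the diagonal, so we assume that each $Q^\star_{ii}$ is known to relative error $1/2$. This holds, for instance, when $Q^\star$ is known to have unit diagonal.

**Corollary 2.** *Fix $r$ and $K$, and suppose the noise level $\beta$ or $\alpha$ below is given.*

1. *If $\|H\|_2\le\beta$, all maximizers can be found in time $(n\kappa)^{O(1)}2^{O(\beta/\gamma)}$.*
2. *Suppose the entries of $H$ are independent circularly symmetric complex Gaussians of variance $\alpha^2$. With probability at least $1-1/n$, simultaneously for all $Q^\star$, all maximizers can be found in time $\kappa^{O(1)}n^{O(1+\alpha^2/\gamma^2)}$.*

The proof is in Appendix C.2. For unit diagonal and $\alpha=\Theta(1)$, the truncation bound $2n\|H\|_2$ allows an error of order $n^{3/2}$. Corollary 2 gives error zero in polynomial time.

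## 5 Hardness

**Theorem 3 (Sharpness).** *Fix $K\ge2$. Problem (1), with entries in $\mathbb Q(\omega)$, is NP-hard on each of the following classes, even when $Q^\star$ is given.*

1. *Matrices that are $1$-close to rank $2$, with $\kappa=1$.*
2. *Matrices that are $\eta$-close to rank $r$, with $\kappa=2^{O(n)}$, for any fixed $r\ge2$ and $\eta>1/r$.*
3. *Matrices that are $\eta$-close to rank $O(\log n)$, with $\kappa=1$, for any fixed $\eta>0$.*
4. *Matrices $Q^\star+H$, where $Q^\star$ is PSD of rank $2$ with unit diagonal and $\|H\|_2\le n^\delta$, for any fixed $\delta\in(0,1)$.*

*Proof sketch.* Parts 1, 3 and 4 use the perturbation to erase $Q^\star$ on a set of coordinates and write a hard instance there. Part 2 stores each variable in a block of $r$ coordinates, with geometrically growing weights. A perturbation of relative size $1/r$ forces each block to be constant and cancels the interactions between constant blocks. The remaining slack encodes the hard instance. The full proof is in Appendix D. ∎

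Part 3 shows that the exponent in Theorem 1 cannot be $2^{o(r)}$ for any fixed $\eta>0$, unless NP can be solved in time $2^{n^{o(1)}}$. At $\eta=0$, by contrast, the known exponent is linear in $r$. For fixed $r\ge2$ and $K$, the results combine as follows.

| Perturbation level | Polynomial $\kappa$ | Unrestricted $\kappa$ |
|---|---|---|
| $\eta\le1/(200r)$ | polynomial | polynomial |
| $1/(200r)<\eta\le1/r$ | polynomial | not settled here |
| $1/r<\eta<1$ | polynomial | NP-hard |
| $\eta\ge1$ | NP-hard | NP-hard |

## Appendix A: Auxiliary Lemmas

### A.1 Proof of Lemma 1

Let $u=y-z$ and $g_i=\langle z_i-y_i,(Qz)_i\rangle$. For every $T\subseteq[n]$, the vector $z+u_T$ is an assignment. Optimality of $z$ therefore gives

$$
2\sum_{i\in T}g_i\ge u_T^\dagger Qu_T.
$$

Taking singletons shows that $2g_i\ge Q_{ii}|u_i|^2\ge0$. Consequently,

$$
2\langle z-y,Qz\rangle\ge u_T^\dagger Qu_T\qquad\text{for every }T\subseteq[n]. \tag{6}
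$$

Let $p_i=u_iV_{i,:}^\dagger\in\mathbb C^r\cong\mathbb R^{2r}$ and $W_T=\sum_{i\in T}\|p_i\|_2$. Then

$$
u_T^\dagger Q^\star u_T=\Bigl\|\sum_{i\in T}p_i\Bigr\|_2^2,\qquad|u_T^\dagger Eu_T|\le\eta W_T^2,\qquad W_{[n]}\ge(1-\eta)\|u\|_w.
$$

Let $\xi$ be uniform on the unit sphere of $\mathbb R^{2r}$.

*Step 1: A cap of constant weight.* Choose $\theta>0$ with $\theta^2=\eta+(1-\eta)/(2r)$. Let $b_d$ be the volume of the unit ball in $\mathbb R^d$. The cap $\{\xi_1\ge\theta\}$ projects onto a ball of radius $\sqrt{1-\theta^2}$, so its area is at least $b_{2r-1}(1-\theta^2)^r$. The sphere has area $2rb_{2r}\le4rb_{2r-1}$. Since $(1-\frac1{2r})^r\ge\frac12$,

$$
\Pr[\xi_1\ge\theta]\ge\frac{(1-\theta^2)^r}{4r}\ge\frac{(1-\eta)^r}{8r}.
$$

By averaging, for some $\xi$ the set $T=\{i:\langle p_i,\xi\rangle\ge\theta\|p_i\|_2\}$ has $W_T\ge\frac{(1-\eta)^r}{8r}W_{[n]}$.

*Step 2: The gain on the cap.* For this set, $\|\sum_{i\in T}p_i\|_2\ge\theta W_T$. Hence

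$$
u_T^\dagger Bu_T\ge(\theta^2-\eta)W_T^2\ge\frac{(1-\eta)^{2r+3}}{128r^3}\|u\|_w^2=4c\|u\|_w^2.
$$

Since $\|u\|_w\ge m_0$, (4) and (5) give $|u_T^\dagger Ru_T|\le2\rho\|u\|_w^2\le2c\|u\|_w^2$. The first claim now follows from (6).

*Step 3: Small $\eta$.* Write a standard Gaussian vector in $\mathbb R^{2r}$ as its length times $\xi$. Its expected length is at most $\sqrt{2r}$, and the positive part of one coordinate has mean $1/\sqrt{2\pi}$. Thus $\mathbb E\max\{\xi_1,0\}\ge1/\sqrt{4\pi r}$.

For some $\xi$, the set $T=\{i:\langle p_i,\xi\rangle>0\}$ therefore has $\|\sum_{i\in T}p_i\|_2\ge W_{[n]}/\sqrt{4\pi r}$. If $R=0$ and $\eta\le1/(200r)$, then

$$
u_T^\dagger Qu_T\ge\Bigl(\frac1{4\pi r}-\eta\Bigr)(1-\eta)^2\|u\|_w^2\ge\frac{\|u\|_w^2}{15r}.
$$

The second claim follows from (6). ∎

### A.2 Proof of Lemma 2

*Part 1.* Let $u=z-y$. Take any $S\subseteq X$ with $s|S|\le m$. By (4) and (5), the restriction of $R$ to $S\cup\operatorname{supp}u$ has norm at most $2\rho m$. Therefore

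$$
m^2\sum_{i\in S}w_i^2\le\|(Ru)_S\|_2^2\le(2\rho m)^2\cdot2\|u\|_w.
$$

Since $w_i\ge1$, we get $|S|\le w(S)\le8\rho^2\|u\|_w$. In particular $|S|<m/4$. As $m\ge s$, we have $\lfloor m/s\rfloor\ge m/(2s)\ge m/4$, so $X$ has no subset of size $\lfloor m/s\rfloor$. We may therefore take $S=X$.

*Part 2.* For $i\notin X$, (4) gives $|(Qz-Qy)_i|\le3mw_i$. The singleton inequality in Appendix A.1 says that $\langle a'-z_i,(Qz)_i\rangle\le0$ for every letter $a'$. Hence $z_i\in P_i(y,m)$.

If $a\in P_i(y,m)$, take $a'=z_i$ in the definition of that set. This gives $\langle z_i-a,(Qz)_i\rangle\le6mw_i|z_i-a|$, so $|z_i-a|\le d_i$.

*Part 3.* Let $y'_i$ attain the maximum that defines $d_i$. Then $\|z-y'\|_w=\sum_iw_id_i$ and $\langle z-y',Qz\rangle\le6m\|z-y'\|_w$. Either $\|z-y'\|_w<m_0\le m$, or Lemma 1 gives $\|z-y'\|_w\le6m/c$. ∎

## Appendix B: Omitted Material from Section 3

### B.1 Proof of Lemma 3

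*Step 1: The projector exists.* Suppose the algorithm passes the test in its first line. Then $s|U|\le\sum_iw_i\delta_i\le M$. If $U=\emptyset$, the algorithm simply returns $y^\circ$. We only call it with $m\ge m_0$, so (4) and $\|\Lambda\|_2^2\le2$ give

$$
\|\Lambda B_{UU}\Lambda\|_F\le2\sum_iw_i\delta_i\le2M,\qquad\|\Lambda R_{UU}\Lambda\|_2\le2\rho M.
$$

Hence $\|A\|_2\le3M$. With $D=\lceil\rho^{-2}\rceil$, the $(D+1)$-st singular value of $A$ is at most $2M/\sqrt D+2\rho M\le4\rho M$. An eigendecomposition of $A$, accurate to a small multiple of $\rho M$, yields $\Pi$ in polynomial time. The grid $\mathcal N$ lies in real dimension at most $2D$, so it has $(1/\rho)^{O(D)}$ points.

Now assume that $m\ge4m_0$ and $\|y-z\|_w\le m$. By Lemma 2,

$$
\sum_iw_i\delta_i\le2\sum_iw_id_i+2w(X)\le12m/c+16\rho^2m\le M,
$$

so the test is passed. Moreover, every vector $v$ with $|v_i|\le\delta_i$ for all $i$ is supported on $U$ and satisfies

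$$
\|\Lambda^{-1}v_U\|_2^2=\sum_{i\in U}\frac{w_i|v_i|^2}{\delta_i}\le\|v\|_w\le M. \tag{7}
$$

*Step 2: The right guess.* Let $\tilde z$ agree with $y^\circ$ on $X$ and with $z$ elsewhere. By Lemma 2, $\tilde z\in\prod_iP_i$, and $e=z-\tilde z$ satisfies $\|e\|_w\le16\rho^2m\le\rho M$.

Set $x=\Lambda^{-1}(\tilde z-y^\circ)_U$. By (7), $\|x\|_2\le\sqrt M$. So some $h\in\mathcal N$ is within $\rho M^{3/2}$ of $\Pi Ax$. The corresponding $q$ satisfies

$$
\|\Lambda((Q\tilde z)_U-q)\|_2=\|Ax-h\|_2\le6\rho M^{3/2}. \tag{8}
$$

*Step 3: Rounding loses little.* Let $v$ equal $z-y^h$ outside $X$ and zero on $X$. For $i\notin X$, both $z_i$ and $y^h_i$ lie in $P_i$. Thus (7) applies to $v$, and the rounding rule gives $\langle v_U,q\rangle\le0$. Therefore

$$
\langle v,Qz\rangle\le|v_U^\dagger((Q\tilde z)_U-q)|+|v^\dagger Be|+|v^\dagger Re|.
$$

The first term is at most $6\rho M^2$, by (7) and (8). The second is at most $2\|v\|_w\|e\|_w\le2\rho M^2$.

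For the third term, note that $v$ and $e$ are differences of assignments, each of weighted norm at most $M$. By (4) and (5), $R$ has norm at most $2\rho M$ on the union of their supports, and $\|v\|_2\|e\|_2\le2M$. Altogether,

$$
\langle v,Qz\rangle\le12\rho M^2=\frac{2028}{10^5}\,cm^2<\frac{cm^2}{16}. \tag{9}
$$

*Step 4: Conclusion.* The vector $z-v$ is an assignment. If $\|v\|_w\ge m/4\ge m_0$, then Lemma 1 contradicts (9). Hence

$$
\|y^h-z\|_w\le\|v\|_w+2w(X)\le m/4+16\rho^2m\le m/2.\qquad∎
$$

### B.2 Proof of Theorem 1

*Step 1: The main loop.* Initially $\|\mathbf 1-z\|_w\le m$. By Lemma 3, the list always contains an assignment within $m$ of $z$. When the loop ends, it contains some $y^{(0)}$ with $\|y^{(0)}-z\|_w\le4m_0$.

*Step 2: The last rounds.* Start from $y^{(0)}$ and follow the branch in which every guess agrees with $z$. Let $y^{(t)}$ be the assignment after $t$ rounds. Let $X_t$ be its exceptional set in Lemma 2, at radius $4m_0$.

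The assignment $y^{(t+1)}$ is correct on $F$. Outside $F\cup X_t$, the set $P_i$ is a singleton containing $z_i$, so it is correct there too. By induction,

$$
\|y^{(t+1)}-z\|_w\le2w(X_t)\le\tfrac12\|y^{(t)}-z\|_w.
$$

After $\lceil\log_28k\rceil$ rounds the distance is at most $s/2$, so the assignment equals $z$.

This branch is never abandoned. A coordinate enters $F$ only if $d_i>0$ or it lies in some $X_t$. The numbers $d_i$ are the same in every round, and each positive one is at least $s$. Lemma 2 gives

$$
|F|\le\frac{24m_0}{cs}+\sum_t|X_t|\le\frac{24k}c+64\rho^2m_0\le\frac{25k}c.
$$

Since $z$ was arbitrary, every maximizer is a candidate.

*Step 3: Complexity.* We have $w([n])\le n\sqrt\kappa/(1-\eta)$ and $m_0\ge4/K$. So the main loop has at most $\log_2\bigl(nK\sqrt\kappa/(1-\eta)\bigr)$ rounds, and it ends with

$$
|\mathcal L|\le\bigl(nK\sqrt\kappa/(1-\eta)\bigr)^{\log_2N_0}.
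$$

Each member of $\mathcal L$ then produces at most $K^{25k/c}$ branches. Both $\log_2N_0$ and $1/c$ are polynomial in $2r(1-\eta)^{-r}$, which gives the stated bound. ∎

### B.3 The Bit Model

Suppose that $K$ is fixed and the entries of $Q$ lie in $\mathbb Q(\omega)$. We may enlarge $\eta$ slightly to a positive rational number. Then (3) has slack, so the weights can be chosen rational. All computations other than those that produce $q$ in Algorithm 1 take place in a fixed number field. The vector $q$ is needed only to polynomially many bits, because (9) holds with a factor of three to spare. Only assignments and radii pass from one round to the next. Our polynomial bounds therefore also hold for bit complexity.

## Appendix C: Omitted Material from Section 4

### C.1 Proof of Lemma 4

*Step 1: Admissibility.* Suppose $\|y-z\|_w\le m$, so that $|(Qy-Qz)_i|\le2mw_i$. For any assignment $y'$, put $\Delta=\|y'-z\|_w$. Lemma 1 and the definition of $\hat y$ give

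$$
c_0\Delta^2\le\langle z-y',Qy\rangle+2m\Delta\le\langle\hat y-y',Qy\rangle+2m\Delta. \tag{10}
$$

Taking $y'=\hat y$ yields $\|\hat y-z\|_w\le2m/c_0$. Hence $\|\hat y-y\|_w\le3m/c_0$.

Next, let $y'$ attain all the maxima in $\Phi_y(t)$. Then $\Phi_y(t)=\|\hat y-y'\|_w\le\Delta+2m/c_0$ and $\langle\hat y-y',Qy\rangle\le t\Phi_y(t)$. So (10) gives

$$
c_0\Delta^2\le(t+2m)\Delta+2mt/c_0.
$$

This forces $\Delta\le(t+4m)/c_0$, and therefore $\Phi_y(t)\le(t+6m)/c_0$.

*Step 2: Groups of boundaries.* A *boundary* is a triple $b=(i,a,a')$ with $a\ne a'$ in $\mathcal A_K$. Define

$$
\ell_b(y)=\frac{\langle a-a',(Qy)_i\rangle}{w_i|a-a'|},\qquad p_b=\frac{(a-a')V_{i,:}^\dagger}{w_i|a-a'|}.
$$

By (3), $\|p_b\|_2\le1$. For assignments $y,y'$ at distance $\Delta$, we have $\|V^\dagger(y-y')\|_2\le\Delta$ and

$$
\bigl|\ell_b(y)-\ell_b(y')-\langle p_b,V^\dagger(y-y')\rangle\bigr|\le\eta\Delta.
$$

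Partition the unit ball of $\mathbb R^{2r}$ into at most $(801r)^{2r}$ pieces of diameter at most $1/(200r)$. Group the boundaries by the piece that contains $p_b$. Within one group, the quantities $\ell_b(y)-\ell_b(y')$ differ by at most

$$
\Bigl(2\eta+\frac1{200r}\Bigr)\Delta\le\frac{3\Delta}{200r}. \tag{11}
$$

*Step 3: Counting.* Let $y,y'$ be $m$-admissible, at distance $\Delta\ge24m/c_0$. Then $\|\hat y-\hat y'\|_w\ge\Delta-6m/c_0>0$.

For each $i$ with $\hat y_i\ne\hat y'_i$, the boundary $b_i=(i,\hat y_i,\hat y'_i)$ satisfies $\ell_{b_i}(y)\ge0\ge\ell_{b_i}(y')$. Let $b$ be the one for which $t=\ell_b(y)$ is largest. By the definition of $\Phi_y$,

$$
\Delta-6m/c_0\le\|\hat y-\hat y'\|_w\le\Phi_y(t)\le(t+6m)/c_0.
$$

Hence $t\ge c_0\Delta-12m\ge\Delta/(60r)$.

Since $1/60>3/200$, (11) shows that $\ell_{b'}(y)>\ell_{b'}(y')$ for every $b'$ in the group of $b$. Also $\ell_b(y)>0\ge\ell_b(y')$. So this group has strictly more boundaries with positive value at $y$ than at $y'$.

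The vector of these counts, with one entry per group, thus distinguishes the members of the family. Each count lies in $\{0,\dots,nK^2\}$, which proves the bound. ∎

### C.2 Proof of Corollary 2

Replace $Q$ by its Hermitian part, and overwrite its diagonal with the estimates of $Q^\star_{ii}$. Neither step changes the maximizers. Assumption 1 now holds with $\eta=1/2$ and a diagonal matrix $E$, where $R$ is the off-diagonal part of $(H+H^\dagger)/2$. The estimates also determine $\gamma$ up to a constant factor, which is enough to choose $k$.

*Part 1.* We have $\|R\|_2\le2\beta$. So Assumption 2 holds for any integer $k\ge\max\{1,2\beta/(\rho s\gamma)\}$, and Theorem 1 applies.

*Part 2.* For a fixed unit vector $x$, the variable $x^\dagger Rx$ is a centered real Gaussian of variance at most $\alpha^2/2$. Hence $\Pr[|x^\dagger Rx|>t]\le2e^{-t^2/\alpha^2}$.

For $|S|=j$, take a $\frac14$-net of the unit sphere of $\mathbb C^S$ with at most $81^j$ points. Then $\|R_{SS}\|_2$ is at most twice the maximum of $|x^\dagger Rx|$ over the net. Set $t^2=2\alpha^2j\ln(81n)$, and take a union bound over all $j$, all sets $S$ and all net points. The failure probability is at most $\sum_{j\ge1}2(81n)^{-j}\le1/n$. Outside the failure event,

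$$
\|R_{SS}\|_2\le\alpha\sqrt{8|S|\ln(81n)}\qquad\text{for all }S.
$$

Since $\sqrt{|S|k}\le\max\{|S|,k\}$, Assumption 2 holds for any positive integer $k\ge8\alpha^2\ln(81n)/(\rho s\gamma)^2$. The event does not depend on $Q^\star$, and Theorem 1 applies. ∎

## Appendix D: Proof of Theorem 3

*The base problem.* Maximizing $x^\dagger Gx$ over $\mathcal A_K^N$ is NP-hard for Hermitian $G$ with zero diagonal and entries in $\mathbb Q(\omega)$ of modulus at most one. For $K=2$, this contains Max-Cut. For $K\ge3$, take a graph on the vertices $1,\dots,N-1$ and the form

$$
\lambda\sum_{i\ge1}\langle x_i,(1+\omega)x_0\rangle-\sum_{\{i,j\}\text{ an edge}}\langle x_i,x_j\rangle.
$$

By rotation we may assume $x_0=1$. The function $a\mapsto\langle a,1+\omega\rangle$ is maximized on $\mathcal A_K$ exactly at $1$ and $\omega$. So a large enough integer $\lambda=O_K(N)$ forces every $x_i$ into $\{1,\omega\}$. The objective is then a constant plus $s^2/2$ times the size of the cut. Rescaling gives $G$.

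*Part 1.* The matrix $G'=I+G/N$ is PSD, with entries of modulus at most one. Set

$$
Q=\begin{pmatrix}0&G'\\G'&0\end{pmatrix},\qquad Q^\star=\begin{pmatrix}J&0\\0&J\end{pmatrix}.
$$

Then $|Q_{ij}-Q^\star_{ij}|\le1$. Since $2\langle x,G'y\rangle\le x^\dagger G'x+y^\dagger G'y$, with equality at $x=y$, the optimum for $Q$ is $2N+\frac2N\max_xx^\dagger Gx$.

*Part 2.* Let $L=2rK^2$ and $\Pi=I_r-J_r/r$. Take a positive rational $\varepsilon\le\min\{\eta-1/r,(rKN)^{-2}\}$ of polynomial bit length. Use $N$ blocks of $r$ coordinates, and define the blocks of $Q^\star$ and $Q$ by

$$
Q^\star_{tt'}=L^{t+t'}I_r,\qquad Q_{tt}=L^{2t}(2I_r-\Pi),\qquad Q_{tt'}=L^{t+t'}\Pi+\varepsilon G_{tt'}J_r\quad(t\ne t').
$$

The matrix $Q^\star$ is PSD of rank $r$. Every entry of block $(t,t')$ of $Q-Q^\star$ has modulus at most $(1/r+\varepsilon)L^{t+t'}$. So $Q$ is $\eta$-close to rank $r$.

For an assignment with blocks $z^{(1)},\dots,z^{(N)}$, the objective equals a constant plus

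$$
-\sum_tL^{2t}\|\Pi z^{(t)}\|_2^2+\sum_{t\ne t'}L^{t+t'}\langle\Pi z^{(t)},\Pi z^{(t')}\rangle+\varepsilon\sum_{t\ne t'}G_{tt'}\,\overline{\mathbf 1^\top z^{(t)}}\;\mathbf 1^\top z^{(t')}.
$$

The last term has modulus at most $\varepsilon r^2N^2\le1/K^2$. If every block is constant, the first two sums vanish.

Otherwise, let $t$ be the largest index of a nonconstant block. Then $\|\Pi z^{(t)}\|_2^2\ge s^2/2\ge8/K^2$, while $\|\Pi z^{(t')}\|_2^2\le r$ for every $t'$. Moreover,

$$
\sum_{\substack{a\ne b\\ a,b\le t}}L^{a+b}\le L^{2t}\Bigl(\frac{L^2}{(L-1)^2}-1\Bigr)\le8L^{2t-1}.
$$

The first two sums therefore total at most $-L^{2t}(8/K^2-8r/L)\le-4/K^2$.

It follows that every maximizer has constant blocks $z^{(t)}=x_t\mathbf 1$. On such assignments the objective is a constant plus $\varepsilon r^2x^\dagger Gx$.

*Part 3.* We may assume that $\eta$ is rational. Let $r=\lceil8\eta^{-2}\ln(2N)\rceil$. Greedily choose $N$ vectors in $\{\pm r^{-1/2}\}^r$ whose pairwise inner products have modulus at most $\eta/2$. By Hoeffding's inequality, each chosen vector excludes at most a fraction $2e^{-r\eta^2/8}\le1/N$ of the cube, so the procedure succeeds. It takes polynomial time because $2^r=N^{O(1)}$.

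Let $Q^\star$ be the Gram matrix of these vectors. Then $Q=I+(\eta/2)G$ satisfies $|Q_{ij}-Q^\star_{ij}|\le\eta$ and has the same maximizers as $G$.

*Part 4.* Choose an integer $n\ge(2N)^{1/\delta}$ that is polynomial in $N$. Set

$$
Q^\star=\operatorname{diag}(J_N,J_{n-N}),\qquad Q=\operatorname{diag}(I+G,J_{n-N}).
$$

Then $\|Q-Q^\star\|_2\le2N\le n^\delta$, and maximizing the form $Q$ solves the base problem. ∎
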